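# On the truncated Odir method for normal matrices whose eigenvalues fill a convex set

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The truncated Odir method orthogonalizes each new direction against the $k$ preceding ones. We ask what these directions do in the long run, in exact arithmetic, when the matrix is normal and its eigenvalues fill a compact convex set $\Omega$. A quadratic expression in the recurrence coefficients is non-decreasing and is at most $\mathrm{area}(\Omega)/\pi+o(1/k)$. For large $k$, once it is close enough to this bound, the recurrence stays near the Faber recurrence of $\Omega$ for ever. We prove that this happens if $0\notin\partial\Omega$ and the spectral measure of the initial residual approximates, on polynomials of degree about $2k$, a density on $\Omega$ that lies between two positive constants. The directions then lose their interior eigencomponents exponentially. In particular, let $\Omega$ be symmetric about the real axis, and take a real normal matrix of even order $n$ with independent uniform eigenvalue pairs in $\Omega$ and a Gaussian initial residual. With probability tending to one, the method fails to converge for every $k$ between a constant $k_0(\Omega)$ and $n^{1/6}$, even if the matrix is definite.

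KEY WORDS: truncated Odir method; truncated Arnoldi process; normal matrices; Faber polynomials; stagnation

## 1. INTRODUCTION

This article concerns the iterative solution of

$$Ax=b \tag{1}$$

where $A$ is a non-singular normal matrix of order $n$, real or complex. Arithmetic is exact throughout.

The Odir method of Young and Jea [1] can be run in full, restarted or truncated form. Chronopoulos and Kincaid [2] study regions of the complex plane in which the eigenvalues of a normal matrix may lie if the restarted method is to converge. They give no such regions for the truncated method TOdir($k$). They point out that it can fail for definite matrices, and in their Remark 2 they explain why the convergence proof for Orthomin [3] does not apply to it.

This suggests a question. If the eigenvalues fill a region, where do the directions of TOdir($k$) go, and does a large $k$ restore convergence? We answer it for a compact convex set $\Omega$ with non-empty interior that contains the eigenvalues.

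(i) A non-decreasing quantity $E_i$, computed from the recurrence coefficients, is at most $\mathrm{area}(\Omega)/\pi+o(1/k)$ (Theorem 3.1).

(ii) If $k$ is large and some $E_i$ exceeds $\mathrm{area}(\Omega)/\pi-o(1/\log^2k)$, then the infinite matrix of later coefficients is close in operator norm to the Faber matrix of $\Omega$ (Theorem 4.1).

(iii) For large $k$ this happens when $0\notin\partial\Omega$ and the initial residual is spread over $\Omega$ in the sense of (14) below. The directions then collapse onto the eigenvalues near $\partial\Omega$. If the origin is interior to $\Omega$, a fixed fraction of the residual is never removed (Theorem 5.1).

(iv) For random real normal matrices with uniformly distributed eigenvalues and $0\notin\partial\Omega$, TOdir($k$) fails for all $k_0(\Omega)\le k\le n^{1/6}$, with probability tending to one (Theorem 6.1).

The estimates in (i)–(iii) do not depend on $n$, and they remain valid after arbitrarily many steps.

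Faber and Manteuffel [4] determined when a short recurrence reproduces full orthogonalization. Their theorem does not describe the iteration in the other cases. The directions of TOdir($k$) come from the truncated Arnoldi process [5], which is also used in sketched GMRES [6]. Limiting directions of *restarted* methods have been analysed through monotone quantities in References [7–9], and asymptotic rates of Orthomin for spectra on circles and ellipses are studied in Reference [10].

Two results on *full* orthogonalization in infinite dimensions are closest to ours. The inequality of Berger and Shaw [11] is the counterpart of (i). Saff and Stylianopoulos [12] showed, under conditions on the boundary, that the recurrence coefficients of Bergman polynomials tend to the Faber coefficients along each diagonal. Neither result applies to TOdir($k$), whose directions are only locally orthogonal and eventually linearly dependent. Our argument is modelled on Minkowski's inequality for mixed areas.

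Section 2 introduces the method and the quantity $E_i$. Sections 3–6 prove (i)–(iv) in that order, and Section 7 collects the conclusions. We write $(u,v)=v^{\mathrm H}u$, and $\mathcal P_m$ denotes the polynomials of degree at most $m$. The letter $C$ denotes positive constants that may change from line to line. They never depend on $A$, $r_0$, $n$, $k$ or the iteration index.

## 2. THE TRUNCATED ODIR METHOD

We scale the directions $p_i$ so that $q_i=Ap_i$ has unit length. Put $j_i=\max(0,i-k+1)$.

**Algorithm 1.** TOdir($k$) method

> $r_0\leftarrow b-Ax_0$; $\;p_0\leftarrow r_0/\|Ar_0\|$; $\;q_0\leftarrow Ap_0$
>
> **for** $i=0,1,\ldots$ **do**
>
> $\quad a_i\leftarrow(r_i,q_i)$; $\;x_{i+1}\leftarrow x_i+a_ip_i$; $\;r_{i+1}\leftarrow r_i-a_iq_i$
>
> $\quad h_{ji}\leftarrow(Aq_i,q_j)$ for $j_i\le j\le i$
>
> $\quad h_{i+1}\leftarrow\|Aq_i-\sum_{j=j_i}^{i}h_{ji}q_j\|$
>
> $\quad q_{i+1}\leftarrow(Aq_i-\sum_{j=j_i}^{i}h_{ji}q_j)/h_{i+1}$
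>
> $\quad p_{i+1}\leftarrow(q_i-\sum_{j=j_i}^{i}h_{ji}p_j)/h_{i+1}$
>
> **endfor**

The method *breaks down* if some $h_{i+1}$ is zero. Set $h_{i+1,i}=h_{i+1}$, set all undefined $h_{jl}$ with $j,l\in\mathbb Z$ equal to zero, and let $H=(h_{jl})$. Any $k+1$ consecutive vectors $q_j$ are orthonormal. Moreover $q_j=\varphi_j(A)q_0$, where $\varphi_j$ has degree $j$ and

$$z\varphi_l(z)=\sum_jh_{jl}\varphi_j(z)\qquad(l\ge0) \tag{2}$$

Since $\|r_{i+1}\|^2=\|r_i\|^2-|a_i|^2$, we also have

$$\sum_i|a_i|^2\le\|r_0\|^2 \tag{3}$$

Define $e_j$ and $E_i$ by

$$A^{\mathrm H}q_j=\sum_{l=j-1}^{j+k-1}\bar h_{jl}q_l+e_j,\qquad E_i=\sum_{j=0}^i\|e_j\|^2 \tag{4}$$

where vectors that do not exist are omitted. The vector $e_j$ is orthogonal to the $q_l$ in this sum.

**Theorem 2.1.** *The non-negative, non-decreasing sequence $E_i$ satisfies*

$$E_i=h_{i+1}^2-\sum_{j\le i<l}|h_{jl}|^2 \tag{5}$$

*If $A^{\mathrm H}q_0\notin\mathrm{span}\{q_0,Aq_0,\ldots,A^{k-1}q_0\}$, the method never breaks down.*

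*Proof*

Normality gives $\|Aq_j\|=\|A^{\mathrm H}q_j\|$. Hence the squared norm of column $j$ of $H$ exceeds that of row $j$ by $\|e_j\|^2$. On summing over $j\le i$, the entries with both indices at most $i$ cancel, and (5) remains. If $h_{i+1}=0$, the same calculation gives $E_i=0$. Then $e_0=0$, which the hypothesis excludes. ∎

Thus $E_i$ can be monitored without any product with $A^{\mathrm H}$. In the next two sections we assume that there is no breakdown.

## 3. AREA BOUNDS

Let $\Omega$ be compact and convex, with non-empty interior, and let it contain the eigenvalues of $A$. It then contains $(Ay,y)$ for every unit vector $y$. In this section constants depend only on $\Omega$. Let

$$\psi(w)=cw+c_0+\sum_{t\ge1}c_tw^{-t},\qquad c>0$$

map $|w|>1$ conformally onto the complement of $\Omega$. We use two classical facts [13]. The first is the area theorem,

$$\alpha:=\frac{\mathrm{area}(\Omega)}{\pi}=c^2-\sum_{t\ge1}t|c_t|^2$$

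The second is that $\mathrm{Re}(1+w\psi''/\psi')>0$, so that the images of the circles $|w|=R>1$ are convex.

By the Herglotz formula, $\psi'(w)=c\exp\left(2\int\log(1-\zeta/w)\,d\sigma(\zeta)\right)$ for a probability measure $\sigma$ on the unit circle. Hence $|\psi'|\le4c$, and both $\sum t^2|c_t|^2$ and $\sum|c_t|$ are finite. The convex image curves enclose $\Omega$ and have outward normal $w\psi'(w)$. Letting $R\to1$ gives, for almost every $w$ on the unit circle,

$$\mathrm{Re}\left[(z-\psi(w))\,\overline{w\psi'(w)}\right]\le0\qquad(z\in\Omega) \tag{6}$$

The *Faber matrix* $F$ is the doubly infinite Toeplitz matrix with $F_{j+1,j}=c$, with $F_{j,j+t}=c_t$ for $t\ge0$, and with zeros elsewhere. It is a normal operator on $\ell^2(\mathbb Z)$ whose spectrum is $\partial\Omega$.

For each $i$, collect the entries that occur in (5), and those of $F$, into the vectors

$$v_i=\left(h_{i+1};\,(h_{jl})_{j\le i<l}\right),\qquad f=\left(c;\,(c_{l-j})_{j\le i<l}\right)$$

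On vectors $u=(u_0;u')$ with $u_0$ real and $u'\in\ell^2$, consider the indefinite form $\langle u,v\rangle=u_0v_0-\mathrm{Re}(u',v')$. Exactly $t$ of the pairs $(j,l)$ have $l-j=t$. Therefore

$$\langle v_i,v_i\rangle=E_i,\qquad\langle f,f\rangle=\alpha$$

Let $D_i$ be the Euclidean norm of $v_i-f$.

**Proposition 1.** *If $\varepsilon\ge0$ and $E_i\ge\alpha-\varepsilon$, then*

$$D_i^2+(E_i-\alpha)_+\le C\left(\langle v_i-f,f\rangle+2\varepsilon\right)$$

*Proof*

Write $v_i=(1+s)f+u$, where $s=\langle v_i-f,f\rangle/\alpha$ and $\langle u,f\rangle=0$. From $cu_0=\mathrm{Re}(u',f')$ and $\|f'\|^2=c^2-\alpha$ we get $u_0^2\le(1-\alpha/c^2)\|u'\|^2$. Hence $\langle u,u\rangle\le-\theta\|u\|^2$ with $\theta=\alpha/(2c^2)$, and

$$E_i-\alpha+\theta\|u\|^2\le\alpha s(2+s)$$

By (5), $\|v_i'\|\le h_{i+1}\le\mathrm{diam}\,\Omega$. Thus $0\le\langle v_i,f\rangle\le C$, that is, $-1\le s\le C$. Also $D_i^2\le C(s^2+\|u\|^2)$.

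If $s\ge0$, both $\theta\|u\|^2$ and $E_i-\alpha$ are at most $Cs+\varepsilon$, and the claim follows. If $s<0$, then $E_i\le\alpha$ and $\alpha|s|+\theta\|u\|^2\le\varepsilon$. In that case $D_i^2\le C\varepsilon$ and $\alpha s+2\varepsilon\ge\varepsilon$. ∎

Convexity controls local averages of $\langle v_i-f,f\rangle$. For an integer $T\ge1$ put

$$\gamma_T^2=\frac{c^2}{T^2}+\sum_{t\ge1}t|c_t|^2\min(1,t^2/T^2)$$

Dominated convergence gives

$$T\gamma_T^2=\frac{c^2}{T}+\sum_{t\ge1}t^2|c_t|^2\min(T/t,t/T)\to0\qquad(T\to\infty) \tag{7}$$

**Proposition 2.** *Let $E_{i_0}\ge\alpha-\varepsilon$ with $\varepsilon\ge0$. Assume either that $T\le k/2$, or that $c_t=0$ for all $t\ge k$. For an integer $s\ge i_0+T$, put $\chi_i=(1-|i-s|/T)_+$. Then*

$$\sum_i\chi_i^2\left(D_i^2+(E_i-\alpha)_+\right)\le CT(\varepsilon+\gamma_T^2) \tag{8}$$

*Proof*

Let $X=\sum\chi_i^2$, so that $2T/3\le X\le T$. Put $y(w)=\sum_j\chi_jw^{-j}q_j$. By (6),

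$$\mathrm{Re}\left[\left((Ay,y)-\psi\|y\|^2\right)\overline{w\psi'}\right]\le0 \tag{9}$$

We average (9) over the unit circle. The mean of $\psi\,\overline{w\psi'}\,\|y\|^2$ is $\alpha X$. Indeed, if $T\le k/2$, then $\|y\|^2=X$. In the other case $\psi\,\overline{w\psi'}$ is a trigonometric polynomial of degree at most $k$, while $\|y\|^2-X$ contains only frequencies of modulus greater than $k$.

For a matrix $M$ define

$$B(M)=\mathrm{Re}\sum_i\Big[c\chi_i\chi_{i+1}M_{i+1,i}-\sum_{j\le i<l}\chi_j\chi_l\bar c_{l-j}M_{jl}\Big]$$

Since $\overline{w\psi'}=cw^{-1}-\sum t\bar c_tw^t$, the mean of $\mathrm{Re}[(Ay,y)\overline{w\psi'}]$ is $B(H)$. Here we use that only pairs with $-1\le l-j\le k-1$ contribute, and for these $(Aq_l,q_j)=h_{jl}$. Thus $B(H)\le\alpha X$.

On the other hand, $\sum\chi_i\chi_{i+1}=X-1/T$ and $\sum_j\chi_j\chi_{j+t}\le X$. Hence $B(F)\ge\alpha X-c^2/T$, and

$$B(H-F)\le c^2/T \tag{10}$$

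Next we replace the weights in $B$ by $\chi_i^2$. For $j\le i\le l$,

$$|\chi_i^2-\chi_j\chi_l|\le\chi_i\min\left(1,(l-j)/T\right)$$

To see this, note that one of $\chi_j,\chi_l$, say $\chi_j$, is at most $\chi_i$. Both products then lie in $[0,\chi_i]$, and their difference is $\chi_i(\chi_i-\chi_j)+\chi_j(\chi_i-\chi_l)$.

The Cauchy–Schwarz inequality, applied for each $i$, turns (10) into

$$\sum_i\chi_i^2\langle v_i-f,f\rangle\le c^2/T+\gamma_T\sum_i\chi_iD_i$$

Let $Y$ be the left side of (8). By monotonicity of $E_i$, Proposition 1 applies wherever $\chi_i\ne0$. Therefore

$$Y\le C\left(\varepsilon T+c^2/T+\gamma_T\sqrt{2TY}\right)$$

Since $c^2/T\le T\gamma_T^2$, this implies (8). ∎

**Theorem 3.1.** *For every $k\ge2$ and every $i$,*

$$E_i\le\alpha+C\gamma_{\lfloor k/2\rfloor}^2=\frac{\mathrm{area}(\Omega)}{\pi}+o(1/k)$$

*If $c_t=0$ for all $t\ge k$, then $E_i\le\mathrm{area}(\Omega)/\pi$.*

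*Proof*

Suppose that $E_{i_0}>\alpha$. Apply (8) with $\varepsilon=0$. Its left side is at least $(2T/3)(E_{i_0}-\alpha)$, so $E_{i_0}-\alpha\le C\gamma_T^2$. Take $T=\lfloor k/2\rfloor$ for the first assertion, and let $T\to\infty$ for the second. ∎

## 4. THE FABER RECURRENCE

Since $E_i$ cannot decrease, near equality in Theorem 3.1 at one step constrains all later steps. Write $M_{[i]}$ for the submatrix of $M$ whose row and column indices are at least $i$.

**Theorem 4.1.** *For every $\eta>0$ there are $\varepsilon_0>0$ and $k_0$, depending only on $\Omega$ and $\eta$, with the following property. If $k\ge k_0$ and*

$$E_{i_0}\ge\alpha-\varepsilon_0/\log^2k$$

*then, with $i_1=i_0+\lfloor k/2\rfloor$,*

$$\|(H-F)_{[i_1]}\|_2\le\eta \tag{11}$$

*Proof*

Assume that $E_{i_0}\ge\alpha-\varepsilon$ with $\varepsilon\ge0$. We show that the norm in (11) is $o(1)$ as $k\to\infty$ and $\varepsilon\log^2k\to0$. All estimates are uniform in $A$, $q_0$ and the indices.

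In (8), let $T\to\infty$ so slowly that $T\le k/4$ and $\varepsilon T\to0$, and retain only the term $i=s$. Also note that $\|e_i\|^2\le E_i-E_{i_0}$ for $i>i_0$. By (7) and Theorem 3.1,

$$D_i+\|e_i\|=o(1)\qquad(i\ge i_0+k/4) \tag{12}$$

*(a) The off-diagonal part.* By (12), the subdiagonal of $(H-F)_{[i_1]}$ has norm $o(1)$. For each power of two $m<k$, let $\Delta_m$ be the part of $(H-F)_{[i_1]}$ with $m\le l-j<2m$. The remaining superdiagonals have norm at most $\sum_{t\ge k}|c_t|=o(1)$.

Divide the rows of $\Delta_m$ into blocks of length $m$. Each column meets at most two blocks. An entry in rows $s,\ldots,s+m-1$ contributes to at least $m$ of the numbers $D_s^2,\ldots,D_{s+2m-1}^2$. Bounding each block by its Frobenius norm gives

$$\|\Delta_m\|_2^2\le\frac2m\sup_{s\ge i_1}\sum_{i=s}^{s+2m-1}D_i^2$$

By (12), this is $o(1)$. It is also at most $C(\varepsilon+1/m)$. Indeed, with $T=\min(m,\lfloor k/2\rfloor)\ge m/2$, the range of summation is covered by a bounded number of intervals on which a weight from Proposition 2 is at least $1/2$. Now use (7) and (8). Consequently, for each fixed $m_0$,

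$$\sum_m\|\Delta_m\|_2\le o(1)+C\sqrt\varepsilon\log k+Cm_0^{-1/2}$$

As $m_0$ is arbitrary, the off-diagonal part has norm $o(1)$.

*(b) The diagonal varies slowly.* Put $\zeta_j=h_{jj}-c_0$ and let $j\ge i_1$. Normality gives

$$(Aq_{j+1},Aq_j)=(A^{\mathrm H}q_{j+1},A^{\mathrm H}q_j)$$

Expand both sides by (2) and (4). On each side only one pair of vectors has indices more than $k$ apart. Its coefficient contains an entry of the $(k-1)$th superdiagonal, which is $o(1)$ by (12). The terms containing $e_j$ or $e_{j+1}$ are also $o(1)$. Hence

$$(H^{\mathrm H}H-HH^{\mathrm H})_{j,j+1}=o(1)$$

By (12), the rows and columns involved differ by $o(1)$ in $\ell^2$ from those of $F+\mathrm{diag}(\zeta)$. Since $F$ is normal, we obtain

$$c(\zeta_{j+1}-\zeta_j)-c_1\overline{(\zeta_{j+1}-\zeta_j)}=o(1)$$

The area theorem gives $|c_1|<c$. Therefore $\zeta_{j+1}-\zeta_j=o(1)$.

*(c) The diagonal is small.* Fix $m$, let $|w|=1$, and consider the unit vector $y=m^{-1/2}\sum_{l=j}^{j+m-1}w^{-l}q_l$. For indices $l'\ge l+2$ in this range, Bessel's inequality and (12) give

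$$|(Aq_l,q_{l'})|^2\le\sum_{s<l'-k}|h_{sl}|^2=o(1)$$

Together with (12) and part (b), this shows that

$$(Ay,y)=\psi_m(w)+\zeta_j+o(1)$$

where $\psi_m$ is the $m$th Fejér mean of $\psi$. The left side belongs to $\Omega$. Choose $w$ so that $\psi(w)$ maximizes $\mathrm{Re}(\bar\zeta_jz)$ over $z\in\Omega$. Then

$$|\zeta_j|\le\max_{|w|=1}|\psi-\psi_m|+o(1)$$

The Fejér means converge uniformly, so $\sup_{j\ge i_1}|\zeta_j|=o(1)$. ∎

For $z\in\Omega$ put $d(z)=\mathrm{dist}(z,\partial\Omega)$. Call an eigenvalue *present* if $r_0$ has a non-zero component in its eigenspace.

**Corollary 4.1.** *Assume (11), and let $\lambda$ be a present eigenvalue with $d(\lambda)\ge2\eta$. Then, for every $i\ge i_1$,*

$$\sum_{j\ge i}|\varphi_j(\lambda)|^2\le C\eta^{-2}\sum_{j=j_i}^{i}|\varphi_j(\lambda)|^2 \tag{13}$$

*Proof*

The sequence $\varphi_j(\lambda)$ is bounded because $\|q_j\|=1$. For $0<\theta<1$, define a row vector $u\in\ell^2(\mathbb Z)$ by $u_j=\theta^{j-i}\varphi_j(\lambda)$ for $j\ge i$, and $u_j=0$ otherwise. By (2),

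$$\sum_ju_j\theta^{l-j}h_{jl}-\lambda u_l=-\theta^{l-i}\sum_{j<i}\varphi_j(\lambda)h_{jl}\qquad(l\ge i)$$

Let $W^2$ be the sum on the right of (13). By (5) at index $i-1$, the right side above has $\ell^2$ norm at most $h_iW$. Since $H$ is banded with bounded entries, $(\theta^{l-j}h_{jl})$ tends to $H$ in norm as $\theta\to1$.

The entries of $u(F-\lambda I)$ with index below $i-1$ vanish, and entry $i-1$ equals $c\varphi_i(\lambda)$. As $F$ is normal with spectrum $\partial\Omega$, (11) gives

$$2\eta\|u\|\le\|u(F-\lambda I)\|\le(\eta+o(1))\|u\|+(h_i+c)W$$

Rearrange and let $\theta\to1$. ∎

## 5. EIGENVALUES THAT FILL A CONVEX SET

We now verify the hypothesis of Theorem 4.1 from the initial data. Assume that $0\notin\partial\Omega$. Let $\rho$ be a measurable function on $\Omega$ lying between two positive constants. Constants may now depend on $\rho$ and $\eta$ as well as on $\Omega$. Integrals without a stated measure are taken with respect to area.

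Let $\mathcal W_k=\mathcal P_{2k+1}+\bar z\mathcal P_{2k+1}$. For $g\in\mathcal W_k$, the matrix $g(A)$ is obtained by substituting $A$ for $z$ and $A^{\mathrm H}$ for $\bar z$. Our assumption is that, after a scaling of $r_0$,

$$\left|\,\|g(A)r_0\|^2-\int_\Omega|g|^2\rho\,\right|\le\frac1{\log^3k}\int_\Omega|g|^2\rho\qquad(g\in\mathcal W_k) \tag{14}$$

This is a condition on finitely many moments of the spectral measure of $r_0$.

Let $\mu$ be the measure with density $|z|^2\rho$. Let $\mathcal A$ be the space of square-integrable analytic functions in the interior of $\Omega$. Polynomials are dense in $\mathcal A$. Since $0\notin\partial\Omega$, the maximum principle shows that the norms of $L^2(\Omega)$ and $L^2(\mu)$ are equivalent on $\mathcal A$. Let $\pi_0,\pi_1,\ldots$ be the orthonormal polynomials of $\mu$. For $g\in\mathcal A$, let $\Gamma g$ be the component of $\bar zg$ orthogonal to $\mathcal A$ in $L^2(\mu)$.

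We use four published results.

* **Hardy's inequality** [14]. For convex $\Omega$ and smooth $\phi$ with compact support in its interior, $\|\phi/d\|_{L^2}\le2\|\nabla\phi\|_{L^2}$.
* **The trace formula** of Helton–Howe and Carey–Pincus [15]. If $S^*S-SS^*$ is positive semi-definite and of trace class, and the essential spectrum of $S$ has area zero, then $\pi\,\mathrm{tr}(S^*S-SS^*)=-\int_{\mathbb C}\mathrm{ind}(S-zI)$.
* **The Bergman projection** [16, 17]. For bounded convex $\Omega$, the orthogonal projection $\Pi:L^2(\Omega)\to\mathcal A$ is bounded on $L^3(\Omega)$.
* **Faber polynomials** [18]. The Faber polynomials of a convex set have modulus at most $2$ on it.

**Proposition 3.** *There is $\beta>0$ such that, for all $m\ge1$,*

$$\sum_{j=0}^m\|\Gamma\pi_j\|_\mu^2\ge\alpha-Cm^{-\beta}$$

*Proof*

*(a) The complete sum.* The orthogonal complement of $\mathcal A$ in $L^2(\Omega)$ is the closure of the functions $\partial\phi=\partial\phi/\partial z$, with $\phi$ as in Hardy's inequality. Integration by parts and $\|\nabla\phi\|_{L^2}=2\|\partial\phi\|_{L^2}$ give

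$$\left|\int\bar zg\,\overline{\partial\phi}\right|=\left|\int g\bar\phi\right|\le4\|d\cdot g\|_{L^2}\|\partial\phi\|_{L^2}$$

Since the density of $\mu$ is bounded, $\|\Gamma g\|_\mu\le C\|d\cdot g\|_{L^2}$.

Let $\kappa_z\in\mathcal A$ represent evaluation at $z$ in the inner product of $\mu$. The mean value property gives $\|\kappa_z\|_\mu\le C/d(z)$. Moreover,

$$\sum_{j>m}\|\Gamma\pi_j\|_\mu^2\le C\int_\Omega d^2\sum_{j>m}|\pi_j|^2=C\int_\Omega d(z)^2\,\mathrm{dist}_\mu(\kappa_z,\mathcal P_m)^2 \tag{15}$$

In particular the complete sum is finite.

Multiplication by $z$ on $\mathcal A\subset L^2(\mu)$ is an operator $S$ with $S^*S-SS^*=\Gamma^*\Gamma$. The operator $S-\lambda I$ is invertible for $\lambda\notin\Omega$. For interior $\lambda$ it is injective, and its range consists of the functions vanishing at $\lambda$, so its index is $-1$. The trace formula gives $\sum_{j\ge0}\|\Gamma\pi_j\|_\mu^2=\alpha$. It remains to estimate (15).

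*(b) Higher integrability of $\kappa_z$.* We use the interpolation device of Meyers [19]. Let $\omega$ be the density of $\mu$, let $M=\sup\omega$, and put $R=\Pi(1-\omega/M)\Pi$. Equivalence of the norms on $\mathcal A$ shows that $R$ has norm less than one on $L^2$. It is bounded on $L^3$. By the Riesz–Thorin theorem, it has norm less than one on $L^p$ for some $p\in(2,3)$.

Let $\iota_z$ be the indicator function of the disc of radius $d(z)$ about $z$, divided by the area of that disc. Then $\Pi(\omega\kappa_z)=\Pi\iota_z$. Consequently

$$\kappa_z=M^{-1}\sum_{s\ge0}R^s\Pi\iota_z,\qquad\|\kappa_z\|_{L^p}\le Cd(z)^{-2}$$

*(c) Polynomial approximation.* Let $g\in\mathcal A$ and $\|g\|_{L^p}=1$. Then $|g|\le C/d$ and $|g'|\le C/d^2$. Fix an interior point $z_0$, and for small $t>0$ put $g_t(z)=g(z_0+(1-t)(z-z_0))$.

Where $d\ge t^{1/4}$, concavity of $d$ gives $|g-g_t|\le Ct^{1/2}$. The rest of $\Omega$ has area $O(t^{1/4})$, and there we apply Hölder's inequality to $g$ and $g_t$. Thus

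$$\|g-g_t\|_{L^2}\le Ct^{2\beta},\qquad\beta=\tfrac18\left(\tfrac12-\tfrac1p\right)$$

The function $g_t$ is analytic and bounded by $C/t$ within distance $t\,d(z_0)/2$ of $\Omega$. Since $|\psi'|\le4c$, this neighbourhood contains the image under $\psi$ of $1\le|w|\le1+t/C$. The $j$th Faber coefficient of $g_t$ is therefore at most $Ct^{-1}(1+t/C)^{-j}$. Truncating the Faber series at degree $m$ leaves an error at most $Ct^{-2}e^{-mt/C}$.

Taking $t=m^{-1/2}$ gives $\mathrm{dist}_\mu(g,\mathcal P_m)\le Cm^{-\beta}$. The right side of (15) is therefore at most

$$C\int_\Omega\min(1,d^{-2}m^{-2\beta})\le Cm^{-\beta}$$

∎

**Theorem 5.1.** *Let $\Omega$ and $\rho$ be as above, and let $\eta>0$. There are $k_0$ and $C$, depending only on $\Omega,\rho,\eta$, with the following property. Let $k\ge k_0$, let $A$ be non-singular and normal with eigenvalues in $\Omega$, and let $r_0$ satisfy (14). Then:*

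(a) *TOdir($k$) never breaks down, and $\|(H-F)_{[k]}\|_2\le\eta$.*

(b) *Every present eigenvalue with $d(\lambda)\ge2\eta$ satisfies*

$$\sum_{j\ge i}|\varphi_j(\lambda)|^2\le Ce^{-i/(Ck)}\qquad(i\ge0) \tag{16}$$

*At least one present eigenvalue satisfies (16).*

(c) *If the origin is interior to $\Omega$, then $\|r_i\|\ge\|r_0\|/C$ for every $i$.*

*Proof*

We may decrease $\eta$ so that the set $\{d\ge2\eta\}$ contains a disc, centred at the origin in case (c). Put $\tau=1/\log^3k$, and assume that $\tau\le1/2$. By (14), $g(A)r_0\neq0$ for non-zero $g\in\mathcal W_k$. Theorem 2.1 therefore excludes breakdown.

Let $m=\lfloor k/2\rfloor$. On $\mathcal P_m$ consider the Hermitian forms

$$G(g)=\|g(A)Ar_0\|^2,\qquad J(g)=\min_{\tilde g\in\mathcal P_{2k}}\|(A^{\mathrm H}g(A)-\tilde g(A))Ar_0\|^2$$

By (14), $G(g)\le(1+\tau)\|g\|_\mu^2$ and $J(g)\ge(1-\tau)\|\Gamma g\|_\mu^2$. The polynomials $\varphi_j/\|Ar_0\|$, $j\le m$, are orthonormal for $G$. By (4), $\|e_j\|^2\ge J(\varphi_j/\|Ar_0\|)$. Hence $E_m$ is at least the trace of $J$ relative to $G$, and Proposition 3 gives

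$$E_m\ge\frac{1-\tau}{1+\tau}\sum_{j=0}^m\|\Gamma\pi_j\|_\mu^2\ge\alpha-C\left(k^{-\beta}+\log^{-3}k\right) \tag{17}$$

For large $k$, Theorem 4.1 applies with $i_0=m$ and proves (a).

Since $q_0,\ldots,q_k$ are orthonormal, (14) gives

$$\sum_{j=0}^k|\varphi_j(\lambda)|^2=\max_{0\ne g\in\mathcal P_k}\frac{|g(\lambda)|^2}{\|g(A)q_0\|^2}\le C\|\kappa_\lambda\|_\mu^2\le C$$

whenever $d(\lambda)\ge2\eta$. Let $U_i$ be the left side of (16). Corollary 4.1 at $i=k$ gives $U_0\le C$. For $i\ge k$, it gives $U_{i+1}\le C(U_{i+1-k}-U_{i+1})$. Thus $U_i$ decreases by a fixed factor every $k$ steps, which proves (16).

By polarization of (14), each fixed moment in $z,\bar z$ of the spectral measure of $r_0$ tends to the corresponding moment of $\rho$ as $k\to\infty$, uniformly over the admissible data. By the Weierstrass theorem, every fixed disc in $\Omega$ therefore carries spectral mass bounded away from zero when $k$ is large. This completes (b).

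Finally, the component of $r_i$ in the eigenspace of $\lambda$ equals that of $r_0$ multiplied by

$$1-\frac{\lambda}{\|Ar_0\|}\sum_{j<i}a_j\varphi_j(\lambda)$$

By (14), $\|r_0\|\le C\|Ar_0\|$. By (3) and (16), this factor differs from $1$ by at most $C|\lambda|$ when $d(\lambda)\ge2\eta$. In case (c) its modulus is thus at least $1/2$ for all present eigenvalues in a disc about the origin that does not depend on $k$. After increasing $k_0$, that disc carries a fixed fraction of $\|r_0\|^2$. ∎

*Remark 1*

Inequality (17) shows that the constant $\mathrm{area}(\Omega)/\pi$ in Theorem 3.1 cannot be reduced. Data satisfying (14) exist for every $k\ge2$, because $\rho$ can be approximated weakly by finitely supported measures.

*Remark 2*

Under the assumptions of Theorem 5.1, suppose that $N$ eigenvalues lie within $2\eta$ of $\partial\Omega$. Some combination of $q_i,\ldots,q_{i+N}$, with coefficient vector of unit length, has no component along their eigenvectors. By (16), the smallest singular value of the truncated Arnoldi basis $[q_0,\ldots,q_{i+N}]$ is at most $Ce^{-i/(Ck)}$.

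## 6. FAILURE OF CONVERGENCE

We next show that one square-summable eigencomponent almost always prevents convergence, even if the origin is outside $\Omega$. For simplicity we treat real matrices of even order. Write $A(\Lambda)$ for the block diagonal matrix with blocks

$$\begin{bmatrix}\mathrm{Re}\,\lambda_m&-\mathrm{Im}\,\lambda_m\\ \mathrm{Im}\,\lambda_m&\mathrm{Re}\,\lambda_m\end{bmatrix},\qquad\Lambda=(\lambda_1,\ldots,\lambda_{n/2})$$

**Proposition 4.** *Let $n\ge k+3$. For Lebesgue almost every $(\Lambda,r_0)\in\mathbb C^{n/2}\times\mathbb R^n$, the following holds for $A=A(\Lambda)$. TOdir($k$) does not break down, and if $\sum_j|\varphi_j(\lambda)|^2<\infty$ for some eigenvalue $\lambda$, then $\inf_i\|r_i\|>0$.*

*Proof*

Use $(\Lambda,q)$ as parameters, where $q=Ar_0$. This change preserves null sets.

After denominators are cleared in Algorithm 1, each $q_j$ is a positive multiple of a vector $\tilde q_j$ that is polynomial in the real parameters. From a breakdown onwards, $\tilde q_j=0$. None of the polynomials $(\tilde q_j,\tilde q_{j+k+1})$ vanishes identically. Indeed, since $n\ge k+3$, we can choose the parameters so that $A$ acts on the Krylov space of $q$ as a cyclic shift of $k+1$ orthonormal vectors, the first of which is $q$. Then $q_{j+k+1}=q_j$.

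Hence, outside a null set, there is no breakdown, the minimal polynomial of $q$ has degree $n$, and

$$(q_j,q_{j+k+1})\ne0\qquad(j\ge0) \tag{18}$$

Fix such parameters, and suppose that $\sum_j|(q_j,u)|^2<\infty$ for a unit eigenvector $u$. Put $P_j=I-q_jq_j^{\mathrm T}$ and consider the subspaces

$$\mathcal N_j=\{v\in\mathbb R^n:\ P_iP_{i-1}\cdots P_jv\to0\ \text{as}\ i\to\infty\}$$

As in (3),

$$|(P_i\cdots P_jv-v,u)|\le\|v\|\Big(\sum_{l\ge j}|(q_l,u)|^2\Big)^{1/2}$$

Choosing $v$ with $(v,u)\ne0$ shows that $\mathcal N_j\ne\mathbb R^n$ for large $j$.

If $\mathcal N_j=\mathbb R^n$, then $\mathcal N_{j+1}$ contains the hyperplane $q_j^\perp$. It also contains $q_{j+k+1}$, which is fixed by $P_{j+1},\ldots,P_{j+k}$ and annihilated by $P_{j+k+1}$. By (18), $\mathcal N_{j+1}=\mathbb R^n$. It follows that $\mathcal N_0$ is a proper subspace.

Now replace $A$ by $A-zI$, with $z$ real and not an eigenvalue, and keep $q$ fixed. The vectors $q_j$ do not change. The method converges exactly when $(A-zI)^{-1}q\in\mathcal N_0$. These vectors are linearly independent for any $n$ distinct values of $z$, because the minimal polynomial of $q$ has degree $n$. So at most $n-1$ shifts give convergence. The set of parameters with both a square-summable component and $r_i\to0$ is a Borel set, and it is null by Fubini's theorem. ∎

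**Theorem 6.1.** *Let $\Omega$ be a compact convex set with non-empty interior, symmetric about the real axis, with $0\notin\partial\Omega$. There is $k_0=k_0(\Omega)$ with the following property. Let $A$ be a real normal matrix of even order $n$ whose eigenvalues are $n/2$ independent uniform points of $\Omega$ and their conjugates. Let $r_0$ be an independent standard Gaussian vector. Then, with probability at least $1-Cn^{-1/6}\log^6n$, the residuals of TOdir($k$) satisfy*

$$\inf_i\|r_i\|>0\qquad\text{for every }k\text{ with }k_0\le k\le n^{1/6}$$

*Proof*

By orthogonal invariance we may take $A=A(\Lambda)$. Scale $r_0$ by $n^{-1/2}$, and put $\rho=1/\mathrm{area}(\Omega)$. It suffices to verify (14) for $k=\lfloor n^{1/6}\rfloor$, since it then holds for all smaller $k\ge k_0$. We use the standard Gram matrix argument of least-squares sampling [20].

Let $g_1,\ldots,g_{4k+4}$ be a basis of $\mathcal W_k$ that is orthonormal for $\rho$, and let $\mathbf g(z)$ be the column of their values. Markov's inequality on a convex body [21] gives $\max|\nabla g|\le Ck^2\max|g|$ for $g\in\mathcal W_k$. Thus $|g|$ is at least half its maximum on a subset of $\Omega$ of area at least $k^{-4}/C$. It follows that $\|\mathbf g(z)\|^2\le Ck^4$ on $\Omega$.

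The Gram matrix of the vectors $g_s(A)r_0$ is

$$G=\frac1n\sum_{m=1}^{n/2}\xi_m\left(\mathbf g(\lambda_m)\mathbf g(\lambda_m)^{\mathrm H}+\mathbf g(\bar\lambda_m)\mathbf g(\bar\lambda_m)^{\mathrm H}\right)$$

where the $\xi_m$ are exponential variables of mean one, independent of each other and of $\Lambda$. By symmetry of $\Omega$, $\mathbb EG=I$. Independence gives

$$\mathbb E\|G-I\|_F^2\le\frac4n\int_\Omega\|\mathbf g\|^4\rho\le\frac{Ck^5}{n}\le Cn^{-1/6}$$

By Chebyshev's inequality, (14) holds with the stated probability.

On this event, Theorem 5.1(b), with any fixed $\eta$, supplies a square-summable eigencomponent for each $k$ in the stated range. The law of $(\Lambda,r_0)$ is absolutely continuous, so Proposition 4 applies almost surely to all these $k$. ∎

*Remark 3*

If $0\notin\Omega$ in Theorem 6.1, then $\Omega$ lies in the open right or left half-plane. The restarted method Odir($m$) then converges for every $m\ge1$, at a rate independent of $n$ [3]. In this case we claim no lower bound for the positive limit of the truncated residual norms. The limit is at most the residual norm after $k+1$ steps of full Odir, and it can be very small.

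## 7. SUMMARY

For normal matrices with eigenvalues in a convex set, the truncated Odir recurrence has a monotone quantity whose sharp upper bound, as $k\to\infty$, is the area of the set divided by $\pi$. When $k$ is large, the origin is not on the boundary and (14) holds, this bound is almost attained within $k$ steps. The recurrence then remains near the Faber recurrence for ever, and its directions abandon the interior eigenvalues. For the random matrices of Theorem 6.1, with high probability no truncation length between $k_0(\Omega)$ and $n^{1/6}$ gives convergence. These failure results do not cover small $k$, non-convex spectra or non-normal matrices.
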